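\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\title{The sharp sample size for testing market efficiency \\ against Markov chains of growing order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many price returns are needed to detect the market information of Brouty and Garcin, when the signs of the returns form a stationary Markov chain of order $L$ with no bound on its mixing time. Let $L\to\infty$, with a fixed level $\alpha$ and with $\eps$ bounded away from 1. A test based on $n$ observations can have a power tending to one, uniformly over the chains of information at least $\eps$, if and only if
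$$n\geq(1-o(1))\,2^{L+1}\ln(2/\alpha)\qquad\text{and}\qquad n\eps/2^{L/2}\to\infty.$$
The constant comes from a phase transition: if $n\sim\lambda2^{L+1}$, the words of length $L$ seen in $n$ fair tosses meet every cycle of the de Bruijn graph with a probability tending to $(1-2e^{-\lambda})_+$. We also show that the test based on the empirical market information, even when exactly calibrated, is still not uniformly consistent with $2^{3L/2}/L^3$ observations.
\end{abstract}

\section{Introduction}

In its weak form, the efficient market hypothesis (EMH) denies that past prices help to forecast the next price move. Following Risso~\cite{Risso}, Brouty and Garcin~\cite{BG} keep only the sign of each return. They call market information the entropy deficit of a sign given the $L$ previous ones, and they reject the EMH when the empirical version of this quantity exceeds a gamma quantile. Related entropy tests appear in~\cite{Rukhin,SM}.

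The analysis of~\cite{BG} concerns the null hypothesis and a fixed $L$. It does not say what one learns when the test fails to reject. We ask how long the sample must be before some test detects every market whose information is at least $\eps$, and how far the entropy test is from this limit.

We answer in the model for which the statistic of~\cite{BG} is the log-likelihood ratio given the first $L$ signs: the signs form a stationary Markov chain of order $L$. We let $L\to\infty$, with a fixed level $\alpha$ and with $\eps$ bounded away from 1. Theorem~\ref{th:main} states that uniform detection is possible exactly when
\begin{equation}\label{eq:main}
\liminf\frac{n}{2^{L+1}}\geq\ln\frac2\alpha\qquad\text{and}\qquad\frac{n\eps}{2^{L/2}}\to\infty.
\end{equation}
At the level $5\%$, one thus needs about $7.38\times2^L$ observations, and this number is the same for half a bit of information as for $2^{-L/3}$ bit. By Theorem~\ref{th:entropy}, the entropy test still fails with a sample longer by a factor of order $2^{L/2}/L^3$.

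The second condition in~\eqref{eq:main} is the usual cost of many small biases. The first has another origin. A market may have a persistent regime in which the signs are periodic. If none of the prefixes of this regime occurs in the sample, the data cannot exclude it. The main part of our work is to prove that there is no third obstacle, whatever the mixing time of the chain.

The closest upper bound known to us is due to Wolfer and Kontorovich~\cite{WK}, who test identity to a reference chain with no assumption on the alternative. An information $\eps$ forces some transition to have a bias of order at least $\sqrt\eps$, so their instance-specific bound gives $2^L/\eps$ observations, up to logarithmic factors. We replace this by the order $2^L+2^{L/2}/\eps$, with no logarithm and with the exact constant in the first term. Their lower bounds use specially built reference chains. For the fair coin, Gagie~\cite{Gagie} obtains a lower bound of order $2^{L/2}$ from the birthday paradox. Other works treat identity testing for symmetric chains~\cite{DDG,CB}, entropy estimation for reversible chains with a spectral gap~\cite{Han}, and the learning of all the transitions of a binary source of bounded bias~\cite{Skorski}.

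Our constant is linked to the states left unvisited by a random walk. Phase transitions for this vacant set are known on random graphs~\cite{CTW,CF}. The relevant graph here is the de Bruijn graph, where the sets meeting every cycle are called unavoidable or decycling~\cite{MDK}. Theorem~\ref{th:vacant} gives the limiting probability that the subwords of a random word form such a set.

Section~\ref{sec:info} explains how information can hide in an unvisited cycle. Section~\ref{sec:stat} contains the lower bounds, the matching test, and the comparison with the entropy test. Section~\ref{sec:conclusion} discusses the scope of the results. The proofs are in the appendices.

\section{Market information and vacant cycles}\label{sec:info}

Let $X_t\in\{0,1\}$ indicate a price increase at time $t$, and put $\xi_t=2X_t-1$ and $K=2^L$. We observe $X_{1-L},\dots,X_n$, that is $n$ pairs made of a prefix and of the next sign. Words of length $L$ are called states and words of length $L+1$ are called edges. The edge $Y_t=(X_{t-L},\dots,X_t)$ leads from the state $S_{t-1}$ to the state $S_t=(X_{t-L+1},\dots,X_t)$. The sample is thus a walk on the de Bruijn graph.

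For a stationary Markov chain $P$ of order $L$, write
$$p_v=P(S_0=v),\qquad \pi_v=P(X_1=1\mid S_0=v),\qquad \theta_v=2\pi_v-1.$$
With $H_2$ the binary entropy in bits, the market information $I^{L+1}$ of~\cite{BG} is
$$I(P)=\sum_vp_v\left(1-H_2(\pi_v)\right).$$
Our model $\mathcal M_L$ consists of the stationary chains with $0<\pi_v<1$ for every $v$. They are all ergodic, and the only one without information is the fair coin $P_0$.

A test is a function $\varphi$ of the sample with values in $[0,1]$, the probability of rejection. Its worst-case power, and the best such power at level $\alpha$, are
$$\beta(\varphi)=\inf_{P\in\mathcal M_L,\ I(P)\geq\eps}\E_P\varphi,\qquad \beta^\star=\sup_{\E_0\varphi\leq\alpha}\beta(\varphi).$$
Note that $\beta^\star\geq\alpha$ and that $\beta^\star$ is nondecreasing in $n$. \emph{Throughout, limits are taken as $L\to\infty$. The numbers $\alpha,\eps_0\in(0,1)$ are fixed, while $n$ and $\eps\in(0,\eps_0]$ may depend on $L$.}

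A cycle is a closed walk which repeats no state. A chain which avoids a cycle can be given almost any amount of information, by adding a periodic regime on this cycle.

\begin{pro}\label{pro:glue}
Let $Q$ be a stationary Markov chain of order $L$, with $\pi_v\in[0,1]$, which visits no state of some cycle. For every $n$ and every test, $\beta(\varphi)\leq\eps+(1-\eps)\E_Q\varphi$.
\end{pro}

The proof, in Appendix~\ref{app:glue}, approximates a non-ergodic chain by ergodic ones. This device is classical, see for instance~\cite{Ryabko}.

Here is an example. In a two-sided fair sequence, change into a one every $L$-th zero of each maximal run of zeros. The resulting law $Q^\circ$ is a stationary chain of order $L$: it emits a one after $L-1$ zeros and is fair otherwise. It avoids the loop at $0^L$. The letter $X_t$ can be changed only if $S_t=0^L$, so the expected number of changes in the sample is at most $(n+L)/K$. Hence, for all $n$ and $L$,
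$$\beta^\star\leq\eps+(1-\eps)\left(\alpha+\frac{n+L}{2^L}\right).$$

To obtain the exact constant, we need all the cycles at once. Call a set of states vacant if it contains none of $S_0,\dots,S_n$. Let $\mathcal A_n$ be the event that no walk with $L^2$ edges is vacant. Since walks may repeat states, $\mathcal A_n$ implies that no cycle is vacant.

\begin{thm}\label{th:vacant}
If $n/2^{L+1}\to\lambda\in(0,\infty)$, then $P_0(\mathcal A_n)$ and $P_0(\text{no cycle is vacant})$ both tend to $\max(0,1-2e^{-\lambda})$.
\end{thm}

This theorem is proved in Appendix~\ref{app:vacant}.

By a necklace $c$ we mean a periodic binary sequence up to translation, and $|c|$ is its least period. For $L>2|c|$ it traces a cycle of $|c|$ states, also written $c$. Let $V_c$ be the event that this cycle is vacant. The fair coin conditioned on $V_c$ is close to a stationary chain.

\begin{pro}\label{pro:parry}
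Fix a necklace $c$ and let $n/2^{L+1}\to\lambda\in(0,\infty)$. For large $L$, there is a stationary chain $Q_c$ of order $L$, which never visits $c$, such that the laws of the sample under $Q_c$ and under $P_0(\,\cdot\mid V_c)$ are at total variation distance $o(1)$.
\end{pro}

The proof is in Appendix~\ref{app:parry}.

\section{Statistical perspective}\label{sec:stat}

We first bound the power of all tests. We then build a test which matches these bounds, and we finish with the entropy test.

\subsection{Lower bounds on the sample size}

The first bound comes from the vacant cycles.

\begin{pro}\label{pro:cycles}
Let $n/2^{L+1}\to\lambda\in[0,\infty)$.
\begin{enumerate}
\item[(i)] If $\lambda\leq\ln2$, then $\beta^\star\leq\eps+(1-\eps)\alpha+o(1)$.
\item[(ii)] If $\lambda<\ln(2/\alpha)$, then $\limsup\beta^\star<1$.
\end{enumerate}
\end{pro}

The proof is in Appendix~\ref{app:cycles}. The idea behind (ii) is that a uniformly consistent test has to reject nearly all the samples which leave a short cycle vacant. By Theorem~\ref{th:vacant}, this alone costs a level $\min(1,2e^{-\lambda})$.

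The second bound adapts Paninski's random perturbation~\cite{Paninski} to overlapping words. It is proved in Appendix~\ref{app:dense}.

\begin{pro}\label{pro:dense}
If $n\eps=O(2^{L/2})$, then $\limsup\beta^\star<1$.
\end{pro}

\subsection{A test attaining the bounds}

The test has two stages, which deal respectively with the slowly and the rapidly mixing alternatives. We separate them by the bottleneck ratio
$$\Phi(P)=\min_{0<p(U)\leq1/2}P(S_1\notin U\mid S_0\in U).$$

\subsubsection{Excluding a bottleneck}

The first stage uses $S_0,\dots,S_N$, for some $N\leq n$. For a set $U$ of states, define its occupation time and its number of crossings by
$$\tau(U)=\sum_{t=0}^N\ind_U(S_t),\qquad \kappa(U)=\sum_{t=1}^N|\ind_U(S_t)-\ind_U(S_{t-1})|.$$
Let $\mathcal B_N$ be the event that $\tau(U)\leq L^4\kappa(U)$ for every $U$ such that $\tau(U)\leq(N+1)/2$. The first stage rejects outside the event $\mathcal D=\mathcal A_{N-L^{12}}\cap\mathcal B_N$.

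\begin{pro}\label{pro:slow}
Let $N/2^{L+1}\to\lambda\in(\ln2,\infty)$. Then $P_0(\mathcal D)\to1-2e^{-\lambda}$, whereas $P(\mathcal D)=O(1/L)$ uniformly over the $P\in\mathcal M_L$ with $\Phi(P)\leq L^{-14}$.
\end{pro}

The proof is in Appendix~\ref{app:slow}. One can thus exclude slow mixing of the whole chain at a time when a fair coin still leaves a positive fraction of the states unvisited.

\subsubsection{Detecting information in the absence of a bottleneck}

The second stage is a split-sample version of Good's serial test~\cite{Good}. For $A\subset\{1,\dots,L\}$, let $\psi_A(S_{t-1})=\prod_{j\in A}\xi_{t-j}$ and $w_A=L+1-\max A$, with $\max\emptyset=0$. Let $T=\lfloor n/4\rfloor$ and draw an independent Poisson variable $J$ of mean $n/4$. Let $\widehat r^{\,1}_A$ and $\widehat r^{\,2}_A$ be the averages of $\xi_t\psi_A(S_{t-1})$ over $1\leq t\leq T$ and over $T+J<t\leq2T+J$. Put
$$W=\sum_Aw_A\,\widehat r^{\,1}_A\,\widehat r^{\,2}_A$$
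if $J\leq n/2$, and $W=0$ otherwise. The second stage rejects when $W>\eps/3$.

\begin{pro}\label{pro:fast}
Let $n\geq2^L$ and $n\eps/2^{L/2}\to\infty$. Then $P_0(W>\eps/3)\to0$, whereas $P(W>\eps/3)\to1$ uniformly over the $P\in\mathcal M_L$ with $I(P)\geq\eps$ and $\Phi(P)>L^{-14}$.
\end{pro}

The proof is in Appendix~\ref{app:fast}. The bottleneck ratio enters only a secondary term of the variance, which is why no power of $L$ is lost.

\subsection{The sharp threshold}

The four last propositions give our main result, as detailed in Appendix~\ref{app:main}.

\begin{thm}\label{th:main}
Fix $\alpha,\eps_0\in(0,1)$, let $L\to\infty$, and let $n$ and $\eps\in(0,\eps_0]$ depend on $L$.
\begin{enumerate}
\item[(i)] We have $\beta^\star\to1$ if and only if both conditions in~\eqref{eq:main} hold.
\item[(ii)] Assume that $\eps\to0$, $\eps2^{L/2}\to\infty$, and $n/2^{L+1}\to\lambda$. If $\lambda\leq\ln2$, then $\beta^\star\to\alpha$. If $\ln2<\lambda<\ln(2/\alpha)$, then
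$$\alpha<\frac{\alpha e^\lambda}{2}\leq\liminf\beta^\star\leq\limsup\beta^\star<1.$$
\end{enumerate}
\end{thm}

In the setting of (ii), there are thus two sharp transitions. Up to $2^{L+1}\ln2$ observations, no test does asymptotically better in the worst case than ignoring the data. Full power is reached at $2^{L+1}\ln(2/\alpha)$ observations.

\subsection{The test based on the empirical information}

Let $\widehat I$ be the statistic of~\cite{BG}, obtained from $I(P)$ by replacing $p_v$ and $\pi_v$ with their empirical values. The next result, proved in Appendix~\ref{app:entropy}, covers every choice of the critical value which respects the level.

\begin{thm}\label{th:entropy}
Let $L\to\infty$ and $L^{11}2^L\leq n\leq2^{3L/2}/L^3$. If $\varphi$ is a nondecreasing function of $\widehat I$ with $\E_0\varphi\leq\alpha$, then
$$\beta(\varphi)\leq\eps+(1-\eps)\alpha+o(1).$$
\end{thm}

Take for instance $\eps=1/L$. In this whole range of $n$, the worst-case power of the entropy test is asymptotically at most its level, while $\beta^\star\to1$. The reason is that suppressing one prefix moves $n\widehat I$ by $O(L^2n/K)$, which is lost in fluctuations of order $\sqrt K$.

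\section{Conclusion}\label{sec:conclusion}

For stationary Markov signs of growing order, the conditions~\eqref{eq:main} mark the limit of any improvement of the test of Brouty and Garcin, in terms of uniform consistency. This limit can be reached, but not by recalibrating their statistic.

The lower bounds remain valid in every model containing $\mathcal M_L$. The upper bound uses the Markov property. The alternatives behind the first condition in~\eqref{eq:main} mix very slowly, so this condition is the price of not assuming that the sample is representative of the market. Our test is designed for the asymptotic statement: we have not optimized the powers of $L$ or the cost of checking $\mathcal B_N$, and we do not propose it for small $L$. The exact limit of $\beta^\star$ between the two transitions remains open.

\appendix

\section{Proof of Proposition~\ref{pro:glue}}\label{app:glue}

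\begin{proof}
Let $R$ be the chain which goes round the cycle from a uniform starting point. For $\eps'\in(\eps,1)$, put $P'=\eps'R+(1-\eps')Q$. The two components use disjoint sets of states, so $P'$ is a stationary chain of order $L$. It satisfies $I(P')\geq\eps'$ and $\E_{P'}\varphi\leq\eps'+(1-\eps')\E_Q\varphi$.

A stationary chain is specified by the law $q$ of $Y_1$, which can be any law under which $S_0$ and $S_1$ have the same distribution. The information is continuous in $q$. So is the probability of each sample: this is clear when all its states have positive mass, and this probability is always at most the mass of each of its states. Now mix the edge law of $P'$ with the uniform one, with a weight $\zeta>0$ on the latter. For small $\zeta$, we obtain a chain of $\mathcal M_L$ with information at least $\eps$. Let $\zeta\to0$ and then $\eps'\to\eps$.
\end{proof}

\section{Proof of Theorem~\ref{th:vacant}}\label{app:vacant}

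We need two lemmas. For a nonempty set $F$ of edges, put $\rho=|F|/(2K)$ and
$$g(F)=\max_{e\in F}\sum_{s=0}^LP_0(Y_s\in F\mid Y_0=e),\qquad u_t=P_0(Y_1,\dots,Y_t\notin F).$$
The term of index $s$ is at most $\min(1,|F|2^{-s})$. Thus $g(F)\leq\log_2|F|+3$. Say that $F$ is $b$-separated if no walk meets $F$ at two times whose difference is in $\{1,\dots,b\}$. In that case, $g(F)\leq1+|F|2^{-b}$.

\begin{lem}\label{lem:avoid}
Uniformly over $1\leq|F|\leq L^2$ and $t\geq L^3$,
$$e^{-(1+o(1))t\rho}\leq u_t\leq e^{-(1-o(1))t\rho/g(F)}.$$
\end{lem}

\begin{proof}
The lower bound follows from the induction of the Lov\'asz local lemma. Let $x=\rho(1+1/L)$, so that $\rho\leq x(1-x)^L$ for large $L$, and let $u_s=1$ for $s\leq0$. Assume that $u_s\geq(1-x)u_{s-1}$ for all $s<t$. Since $Y_t$ is independent of $(Y_s)_{s\leq t-L-1}$,
$$u_{t-1}-u_t\leq\rho u_{t-L-1}\leq\rho(1-x)^{-L}u_{t-1}\leq xu_{t-1}.$$
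Hence $u_t\geq(1-x)^t$ for all $t$.

For the upper bound, consider a block of $L^2$ consecutive edges. The expected number of its edges in $F$ is $L^2\rho$. Given that there is at least one, this expectation is at most $g(F)+L^2\rho$, by the Markov property at the first of them. The block therefore meets $F$ with probability at least $L^2\rho/(g(F)+L^2\rho)$. There are $\lfloor t/(L^2+L)\rfloor$ independent blocks, and $L^2\rho\to0$ while $g(F)\geq1$.
\end{proof}

Let $\mathcal C_\ell$ be the finite set of the necklaces with $|c|\leq\ell$.

\begin{lem}\label{lem:short}
Let $\ell$ be fixed and $n/2^{L+1}\to\lambda\in(0,\infty)$. Under $P_0$, the indicators of the events $V_c$, $c\in\mathcal C_\ell$, converge jointly to independent Bernoulli variables of parameters $e^{-\lambda|c|}$.
\end{lem}

\begin{proof}
Two sequences of periods at most $\ell$ which agree at $2\ell$ consecutive positions are equal~\cite{FW}. For $L>2\ell$, the necklaces of $\mathcal C_\ell$ thus trace disjoint cycles, and each state of $c$ has exactly one of its two predecessors in $c$. So exactly $|c|$ edges enter $c$ from outside.

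Let $F$ be the set of the entering edges of the cycles of a nonempty $\mathcal C\subset\mathcal C_\ell$. If $S_t$ and $S_{t+s}$ lie on these cycles and $1\leq s\leq L-2\ell$, they share $2\ell$ letters. Then $S_t,\dots,S_{t+s}$ lie on one cycle and $Y_{t+s}\notin F$. Hence $F$ is $(L-2\ell)$-separated and $g(F)\to1$. The state $S_0$ is outside the cycles with probability $1-o(1)$, and in that case they are all vacant exactly when $F$ is avoided. Lemma~\ref{lem:avoid} gives $P_0(\bigcap_{c\in\mathcal C}V_c)\to\prod_{c\in\mathcal C}e^{-\lambda|c|}$. These limits determine the joint law.
\end{proof}

We turn to Theorem~\ref{th:vacant}.

\begin{proof}
The cyclotomic identity~\cite{MR} states that $\prod_c(1-z^{|c|})=1-2z$ for $0\leq z<1/2$, the product being over all the necklaces. By monotonicity, the product is zero for $1/2\leq z<1$. By Lemma~\ref{lem:short},
\begin{equation}\label{eq:short}
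\lim_{\ell\to\infty}\lim_{L\to\infty}P_0\Big(\bigcup_{c\in\mathcal C_\ell}V_c\Big)=\min(1,2e^{-\lambda}).
\end{equation}
This gives the upper bound on both probabilities, and the theorem when $\lambda\leq\ln2$. Assume now that $\lambda>\ln2$ and fix $\lambda'\in(\ln2,\lambda)$.

For $r\leq L^2$, let $\mathcal W_r$ be the set of the words $x_1\dots x_{r+L}$ whose states $v_i=x_i\dots x_{i+L-1}$ are distinct for $1\leq i\leq r$, and for which $v_{r+1}=v_1$ or $r=L^2$. Such a word is determined by its first $r$ letters and at most $\sqrt r$ further letters. Call it vacant if $\{v_1,\dots,v_r\}$ is vacant. A walk with $L^2$ edges either contains a cycle or repeats no state. So, if $\mathcal A_n$ fails, either a cycle of $\mathcal C_\ell$ is vacant, or a word of $\mathcal W_r$ is vacant for some $r\in(\ell,L^2]$. We show that the second event has a small probability when $\ell$ is large.

Fix a word of $\mathcal W_r$ and let $b=\lfloor r^{1/3}\rfloor$, so that $4b\leq L$ for large $L$. Cut its first $r$ letters into $\lfloor r/b\rfloor$ pieces of length $b$ and a remainder. As in Lempel--Ziv coding~\cite{ZL}, call a piece old if it also occurs in the word with an earlier starting position, and new otherwise. Let $k$ be the number of new pieces.

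Let $e_i=x_i\dots x_{i+L-1}(1-x_{i+L})$ be the edge which leaves the word at $v_i$. The edges $e_1,\dots,e_r$ are distinct, and the sample avoids them all if the word is vacant. Whenever the piece of rank $j\geq3$ is new, attach it to the $b$ indices $i$ of the piece of rank $j-2$. Let $F$ be the set of the corresponding edges $e_i$. Then $|F|\geq(k-2)b$.

We claim that $F$ is $b$-separated. Suppose that $e_{i'}\in F$ follows $e_i\in F$ in a walk, after $s\in\{1,\dots,b\}$ steps. Then
$$x_{i+s+u}=x_{i'+u}\quad(0\leq u<L-s),\qquad 1-x_{i+L}=x_{i'+L-s}.$$
The last equality gives $i'\neq i+s$. We thus have two equal subwords of length $L-s$, at the distinct positions $i+s$ and $i'$. The piece attached to $i$ starts in $(i+b,i+2b]$, and $4b\leq L$, so this piece lies in the subword at $i+s$. Likewise, the piece attached to $i'$ lies in the subword at $i'$. The later of the two subwords therefore contains a new piece which also occurs earlier. This contradiction proves the claim.

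Apply Lemma~\ref{lem:avoid} to $F$, for which $g(F)\leq1+r2^{-b}$, and to $\{e_1,\dots,e_r\}$. For $\ell$ large and then $L$ large, the probability that the word is vacant is at most
$$\min\left(e^{-\lambda'(k-2)b},\,e^{-\lambda'r/(\log_2r+3)}\right)\leq2^{-(k-2)b}\exp\left(-\frac{(\lambda'-\ln2)r}{\log_2r+3}\right).$$
The first bound is trivial if $F$ is empty, and the inequality is a geometric mean with the weight $\ln2/\lambda'$ on the first term.

Describe each piece by the label ``new'' or by the position of its first occurrence. There are at most $(r+1)^{r/b}$ descriptions. An old piece can be copied letter by letter, even if it overlaps its source. A description with $k$ new pieces thus corresponds to at most $2^{kb+b+\sqrt r}$ words. The expected number of vacant words in $\mathcal W_r$ is then at most
$$(r+1)^{r/b}\,2^{3b+\sqrt r}\exp\left(-\frac{(\lambda'-\ln2)r}{\log_2r+3}\right).$$
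The prefactor is $\exp(O(r^{2/3}\ln r))$. This bound is summable in $r$ and does not depend on $L$, so its sum over $r>\ell$ tends to zero as $\ell\to\infty$. With~\eqref{eq:short}, we get $\liminf P_0(\mathcal A_n)\geq1-2e^{-\lambda}$.
\end{proof}

\section{Proof of Proposition~\ref{pro:parry}}\label{app:parry}

\begin{proof}
Remove from the de Bruijn graph the set $F$ of the $|c|$ edges entering $c$. The remaining graph has $K2^tu_t$ walks with $t$ edges. Letting $t\to\infty$ in Lemma~\ref{lem:avoid}, its spectral radius $\varrho$ satisfies
$$\ln2-\ln\varrho\leq(1+o(1))\frac{|c|}{2K}.$$
Some strongly connected component has spectral radius $\varrho>1$. It is disjoint from $c$, because $c$ is now a component of spectral radius 1. A strongly connected graph of spectral radius $\varrho$ carries a stationary Markov chain of entropy rate $\ln\varrho$, in nats~\cite{Parry}. Let $Q_c$ be this chain.

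The entropy of $n+L$ letters of a stationary process is at least $n+L$ times its entropy rate. For the laws of the sample, the Kullback--Leibler divergence thus satisfies
$$\KL(Q_c\|P_0)\leq(n+L)(\ln2-\ln\varrho)\leq\lambda|c|+o(1).$$
Since $Q_c(V_c)=1$, Lemma~\ref{lem:short} yields
$$\KL\big(Q_c\,\|\,P_0(\,\cdot\mid V_c)\big)=\KL(Q_c\|P_0)+\ln P_0(V_c)\leq o(1).$$
Pinsker's inequality ends the proof.
\end{proof}

\section{Proof of Proposition~\ref{pro:cycles}}\label{app:cycles}

\begin{proof}
By monotonicity in $n$, we may assume that $\lambda=\ln2$ in (i) and that $\lambda>\ln2$ in (ii). Fix $\ell$ and let $V$ be the number of vacant cycles in $\mathcal C_\ell$. By Lemma~\ref{lem:short}, $\E_0V\to m_\ell=\sum_{c\in\mathcal C_\ell}e^{-\lambda|c|}$ and $\limsup\Var_0V\leq m_\ell$. Propositions~\ref{pro:glue} and~\ref{pro:parry} give $1-\beta(\varphi)\geq(1-\eps)\E_0[1-\varphi\mid V_c]-o(1)$, uniformly in $\varphi$. Averaging with the weights $P_0(V_c)/\E_0V$, we get
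\begin{equation}\label{eq:average}
1-\beta(\varphi)\geq(1-\eps)\frac{\E_0[(1-\varphi)V]}{\E_0V}-o(1).
\end{equation}
Let $\varphi$ have level $\alpha$.

(i) We have $\E_0[\varphi V]\leq\alpha\E_0V+(\Var_0V)^{1/2}$, so the ratio in~\eqref{eq:average} is at least $1-\alpha-m_\ell^{-1/2}-o(1)$. Since $\prod_c(1-2^{-|c|})=0$, we have $m_\ell\to\infty$ as $\ell\to\infty$.

(ii) Here $\alpha<2e^{-\lambda}<1$. By~\eqref{eq:short}, we can fix $\ell$ and $\delta>0$ such that $P_0(V\geq1)\geq\alpha+\delta$ for large $L$. Then $\E_0[(1-\varphi)V]\geq\delta$, and $\liminf(1-\beta^\star)\geq(1-\eps_0)\delta/m_\ell>0$.
\end{proof}

\section{Proof of Proposition~\ref{pro:dense}}\label{app:dense}

\begin{proof}
Choose $\theta\in(0,1)$ with $1-H_2((1+\theta)/2)=\eps$. It is bounded away from 1, and $\theta^2\leq2\eps\ln2$ by Pinsker's inequality. Put $U_t=(X_{t-L+1},\dots,X_{t-1})$ and $\eta_t=\xi_t\xi_{t-L}$. For $\sigma:\{0,1\}^{L-1}\to\{-1,1\}$, let $P_\sigma\in\mathcal M_L$ be the chain under which the mean of $\eta_t$ given the past is $\theta\sigma(U_t)$. Its information is $\eps$. The two predecessors of a state have opposite biases, so the transition matrix is doubly stochastic and $S_0$ is uniform. The density of $P_\sigma$ with respect to $P_0$ is therefore $\prod_{t=1}^n(1+\theta\sigma(U_t)\eta_t)$.

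Let $\bar P$ be the uniform mixture of the $P_\sigma$. The posterior law of $\sigma$ is a product. Under $\bar P$, the mean of $\eta_t$ given the observed past is thus $\theta\tanh(aR_t)$, where $a=\operatorname{artanh}\theta$ and $R_t=\sum_{1\leq s<t}\eta_s\ind_{\{U_s=U_t\}}$. By the chain rule,
$$\KL(P_0\|\bar P)=-\frac12\sum_{t=1}^n\E_0\ln\left(1-\theta^2\tanh^2(aR_t)\right)\leq C\eps^2\sum_{t=1}^n\E_0R_t^2,$$
with $C$ depending only on $\eps_0$.

Under $P_0$ and for a fixed word $u$, the martingale sum $\sum_{1\leq s\leq t-L}\eta_s\ind_{\{U_s=u\}}$ has a second moment at most $2t/K$, and it is independent of $U_t$. The fewer than $L$ other terms of $R_t$ each have the second moment $P_0(U_s=U_t)=2/K$. Hence $\E_0R_t^2\leq4(t+L^2)/K$ and
$$\KL(P_0\|\bar P)\leq4C\eps^2n(n+L^2)/K=O(1).$$
For a test of level $\alpha$, the data processing inequality gives
$$\KL(P_0\|\bar P)\geq(1-\alpha)\ln\frac1{1-\E_{\bar P}\varphi}-\ln2.$$
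So $\beta(\varphi)\leq\E_{\bar P}\varphi$ is bounded away from 1, uniformly in $\varphi$.
\end{proof}

\section{Proof of Proposition~\ref{pro:slow}}\label{app:slow}

\begin{proof}
For large $L$, we have $K\leq N=O(K)$.

\emph{The fair coin.} By Theorem~\ref{th:vacant}, it is enough to show that $P_0(\mathcal B_N)\to1$. If $U$ violates $\mathcal B_N$, let $A=\{t\in\{0,\dots,N\}:S_t\in U\}$. The set $A$ and its complement form $k+1$ intervals, with $k\geq1$ and $L^4k<|A|\leq(N+1)/2$. Moreover, no state is visited both at a time of $A$ and at a time of its complement. For each $k$ there are at most $2N^k$ such sets $A$. We fix one and bound the probability of the last property.

Cut each interval into blocks of $L$ consecutive times, discard the remainders, and keep the state at the last time of each block. These states are independent and uniform. For large $L$, at least $a=\lceil|A|/(2L)\rceil$ of them come from $A$, at least $K/(4L)$ come from its complement, and $a\leq K/16$. If the first $a$ states from $A$ take fewer than $a/2$ values, at least $a/2$ of them repeat an earlier one. This has probability at most $2^a(a/K)^{a/2}\leq2^{-a}$. Otherwise, the states from the complement miss these values with probability at most $e^{-a/(8L)}$. Since $a\geq kL^3/2$,
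$$P_0(\mathcal B_N^c)\leq\sum_{k\geq1}4N^ke^{-kL^2/16}\to0.$$

\emph{A nearly harmonic function.} Let now $P$ have transition matrix $\Pi$ and $\Phi(P)\leq L^{-14}$, the minimum being reached at $U$. Put $r=L^{13}$ and $h=r^{-1}\sum_{t=0}^{r-1}\Pi^t\ind_U$. By stationarity,
$$P(S_0\notin U,S_t\in U)=P(S_0\in U,S_t\notin U)\leq t\,\Phi(P)\,p(U).$$
As $p(U)\leq p(U^c)$, the $p$-average of $h$ is at least $1-1/L$ on $U$ and at most $1/L$ on $U^c$. So both $h$ and $1-h$ have the properties
\begin{equation}\label{eq:h}
0\leq h\leq1,\qquad|\Pi h-h|\leq1/r,\qquad\max h\geq1-1/L.
\end{equation}
On every sample, one of the sets $\{h>1/2\}$ and $\{1-h>1/2\}$ has an occupation time at most $(N+1)/2$. It is thus enough to prove that, for every $h$ satisfying~\eqref{eq:h},
\begin{equation}\label{eq:goal}
P\big(\mathcal D,\ \tau(\{h>1/2\})\leq(N+1)/2\big)=O(1/L).
\end{equation}

\emph{The event $\mathcal B_N$ makes the high values of $h$ rare.} We iterate over level sets, in the manner of De Giorgi. For $0\leq j\leq L$, put
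$$a_j=\frac12+\frac j{4L},\qquad\tau_j=\tau(\{h>a_j\}),\qquad y_j=\max\left(L^{12},\frac{N+1}{2^{j+1}}\right).$$
For large $L$, $y_0=(N+1)/2$ and $y_L=L^{12}$. Fix $j<L$, let $f=(h-a_j)_+$ and $\Delta_t=f(S_t)-f(S_{t-1})$, and consider the event
$$\mathcal E_j=\mathcal B_N\cap\{\tau_j\leq y_j,\ \tau_{j+1}>y_{j+1}\}.$$
On $\mathcal E_j$, the inequality defining $\mathcal B_N$ applies to every set $\{f>x\}$ with $x\geq0$, and at most $2y_j$ of the $\Delta_t$ are nonzero. Integrating over $x$ and using the Cauchy--Schwarz inequality, we get
$$\frac{y_j}{8L}\leq\frac{\tau_{j+1}}{4L}\leq\sum_{t=0}^Nf(S_t)\leq L^4\sum_{t=1}^N|\Delta_t|\leq L^4\Big(2y_j\sum_{t=1}^N\Delta_t^2\Big)^{1/2}.$$
Hence $\sum_{t=1}^N\Delta_t^2\geq y_j/(128L^{10})$ on $\mathcal E_j$.

On the other hand, $\Delta_t^2=f(S_t)^2-f(S_{t-1})^2-2f(S_{t-1})\Delta_t$. Wherever $f>0$, we have $\Pi f-f\geq\Pi h-h\geq-1/r$. Let $\nu$ be the first $t\leq N$ at which $\#\{0\leq s\leq t:f(S_s)>0\}$ exceeds $y_j$, and $\nu=N$ if there is none. At most $y_j$ times $s<\nu$ have $f(S_s)>0$, so optional stopping gives
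$$\E_P\sum_{t=1}^\nu\Delta_t^2\leq1+\frac{2y_j}r.$$
Since $\nu=N$ on $\mathcal E_j$, Markov's inequality yields $P(\mathcal E_j)\leq128L^{10}(1/y_j+2/r)=O(L^{-2})$. Summing over $j$,
\begin{equation}\label{eq:rare}
P(\mathcal B_N,\ \tau_0\leq y_0,\ \tau_L>L^{12})=O(1/L).
\end{equation}

\emph{The event $\mathcal A_{N-L^{12}}$ makes them frequent.} By~\eqref{eq:h}, every state $v$ has a successor at which $h\geq h(v)-1/r$. Starting from a maximum of $h$, we obtain a walk with $L^2$ edges on which $h\geq1-2/L$. Let $\sigma$ be the first $t\geq0$ with $h(S_t)\geq1-2/L$. On $\mathcal A_{N-L^{12}}$, the sample meets this walk and $\sigma\leq N-L^{12}$. Given the past at time $\sigma$,
$$1-h(S_{\sigma+t})+\frac{L^{12}-t}r,\qquad0\leq t\leq L^{12},$$
is a nonnegative supermartingale whose initial value is at most $3/L$. It reaches $1/4$ with probability at most $12/L$. If it does not, then $h>3/4=a_L$ at $L^{12}+1$ consecutive times. Therefore
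$$P(\mathcal A_{N-L^{12}},\ \tau_L\leq L^{12})\leq12/L.$$
Together with~\eqref{eq:rare}, this proves~\eqref{eq:goal}.
\end{proof}

\section{Proof of Proposition~\ref{pro:fast}}\label{app:fast}

\begin{proof}
\emph{The signal.} Let $q$ be the law of $Y_1$ and $r_A=\E_P[\xi_1\psi_A(S_0)]$. The chi-square divergence of $q$ from the uniform law is
\begin{equation}\label{eq:D}
D=K\sum_v\left(p_v-\frac1K\right)^2+K\sum_vp_v^2\theta_v^2=\sum_Aw_Ar_A^2.
\end{equation}
The second equality follows from Parseval's identity and stationarity. Indeed, each nonempty subset of $\{0,\dots,L\}$ is a translate of a unique set $\{0\}\cup A$, which has $w_A$ such translates. The Kullback--Leibler divergence of $q$ from the uniform law is at most $D$, and it is at least $I(P)\ln2$ by the chain rule. Under the alternative, we thus have $D\geq\eps\ln2>2\eps/3$.

\emph{Mixing.} The Cheeger inequality~\cite{SJ} states that a reversible chain of bottleneck ratio $\Phi$ has a spectral gap at least $\Phi^2/2$. The average of $\Pi$ and of its adjoint in $L^2(p)$ is reversible, with the same bottleneck ratio as $\Pi$. So, with $\gamma=L^{-28}/2$, every centred $f\in L^2(p)$ satisfies
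$$\langle f,f-\Pi f\rangle\geq\gamma\|f\|^2.$$
We draw two consequences.

First, a centred function $g$ can be written $f-\Pi f$, with $\|f\|\leq\|g\|/\gamma$. Then
$$\sum_{t=0}^{T-1}g(S_t)=f(S_0)-f(S_T)+\sum_{t=1}^T\big(f(S_t)-\Pi f(S_{t-1})\big).$$
The last sum is a martingale, so the $L^2$ norm of the whole is at most $3\sqrt T\|f\|$. With $\Gamma=9/\gamma^2$, we obtain for every $g$
\begin{equation}\label{eq:var}
\Var_P\sum_{t=0}^{T-1}g(S_t)\leq\Gamma T\sum_vp_vg(v)^2.
\end{equation}

Second, the kernel $e^{-(n/4)(\mathrm{Id}-\Pi)}$ from $S_T$ to $S_{T+J}$ has norm at most $e^{-n\gamma/4}$ on centred functions. The square of its Hilbert--Schmidt norm on these functions is the chi-square divergence of the law of $(S_T,S_{T+J})$ from $p\otimes p$. This divergence is thus at most $Ke^{-n\gamma/2}=o(1)$. By the Markov property, the two blocks are at total variation distance $o(1)$ from two independent stationary blocks. The same holds under $P_0$, because $J\geq L$ with probability $1-o(1)$. The event $J>n/2$ is also negligible. We may therefore treat the blocks as independent.

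\emph{The variance.} Let $\Sigma$ be the covariance matrix of $(\sqrt{w_A}\,\widehat r^{\,1}_A)_A$, and $\|\Sigma\|_F$ its Frobenius norm. The statistic $W$ is the scalar product of two independent copies of this vector, so
\begin{equation}\label{eq:W}
\E W=D,\qquad\Var W\leq2D\|\Sigma\|_F+\|\Sigma\|_F^2.
\end{equation}
For a vector $a$, let $f=\sum_Aa_A\psi_A$. We have
$$T\sum_Aa_A\widehat r^{\,1}_A=\sum_{t=1}^T(\xi_t-\theta_{S_{t-1}})f(S_{t-1})+\sum_{t=1}^T\theta_{S_{t-1}}f(S_{t-1}).$$
The first sum is a martingale and~\eqref{eq:var} applies to the second. With $b_v=|p_v-1/K|+\Gamma p_v\theta_v^2$, this gives
$$T\Var\sum_Aa_A\widehat r^{\,1}_A\leq\frac2K\sum_vf(v)^2+2\sum_vb_vf(v)^2=2a^\top(\mathrm{Id}+B)a.$$
Here $B$ is symmetric with eigenvalues $Kb_v$, because the matrix $(K^{-1/2}\psi_A(v))$ is orthogonal. Under $P_0$, the second sum in the decomposition vanishes and the bound holds with $B=0$. By~\eqref{eq:D}, $\|B\|_F^2\leq2\Gamma^2KD$. Moreover, $w_A\leq L+1$ and
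$$\sum_Aw_A^2=(L+1)^2+\sum_{i=1}^Li^22^{L-i}=O(K).$$
The Frobenius norm is monotone on positive semidefinite matrices. So, for an absolute constant $C$,
$$\|\Sigma\|_F\leq\frac CT\left(\sqrt K+L\Gamma\sqrt{KD}\right).$$
Under $P_0$, we have $D=0$ and $\|\Sigma\|_F=o(\eps)$. Under the alternative,
$$\frac{\|\Sigma\|_F}D\leq C\frac{\sqrt K}{TD}+CL\Gamma\left(\frac{\sqrt K}T\right)^{1/2}\left(\frac{\sqrt K}{TD}\right)^{1/2}\to0$$
uniformly, since $L\Gamma$ is polynomial in $L$ and $\sqrt K/T=O(2^{-L/2})$. In both cases, \eqref{eq:W} and Chebyshev's inequality give the result.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
If one of the conditions in~\eqref{eq:main} fails, then Proposition~\ref{pro:cycles}(ii) or Proposition~\ref{pro:dense} applies along a subsequence, and $\beta^\star\not\to1$.

Assume now that $n\eps/2^{L/2}\to\infty$, and let $N\leq n$ satisfy $N/2^{L+1}\to\lambda\in(\ln2,\ln(2/\alpha)]$. Let $\varphi$ reject when $\mathcal D$ fails or $W>\eps/3$. By Propositions~\ref{pro:slow} and~\ref{pro:fast}, $\E_0\varphi\to2e^{-\lambda}$ and $\beta(\varphi)\to1$. The test $\min(1,\alpha/\E_0\varphi)\,\varphi$ has level $\alpha$, so
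$$\liminf\beta^\star\geq\alpha e^\lambda/2.$$
The choice $N=\min(n,\lceil2^{L+1}\ln(2/\alpha)\rceil)$ completes the proof of (i). The choice $N=n$, together with Proposition~\ref{pro:cycles} and $\beta^\star\geq\alpha$, proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{th:entropy}}\label{app:entropy}

\begin{proof}
Put $m=n/K$, so that $L^{11}\leq m\leq\sqrt K/L^3$. Let
$$N_v=\sum_{s=1}^n\ind_{\{S_{s-1}=v\}},\qquad M_v(t)=\sum_{1\leq s\leq t}\xi_s\ind_{\{S_{s-1}=v\}},\qquad M_v=M_v(n).$$
Then $G=2n\ln(2)\widehat I=\sum_v\Psi(N_v,M_v)$, where
$$\Psi(x,y)=(x+y)\ln(x+y)+(x-y)\ln(x-y)-2x\ln x.$$
We first prove that, under $P_0$,
\begin{equation}\label{eq:clt}
(G-\E_0G)/\sqrt{2K}\ \text{ converges in law to }\ \mathcal N(0,1).
\end{equation}

Let $\mathcal H$ be the event that $|N_v-m|\leq L^2\sqrt m$ and $|M_v(t)|\leq L^2\sqrt m$ for all $v$ and all $t\leq n$. Split each sum according to the value of $s$ modulo $L+1$. In each class, the terms are independent and bounded, with a total variance at most $2m/L$. Bernstein's inequality and a union bound give $P_0(\mathcal H^c)\leq e^{-cL^3}$, for some $c>0$ and large $L$. All the variables below are bounded by $2^{O(L)}$, so $\mathcal H^c$ contributes $o(1)$ to their second moments.

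We use the Efron--Stein inequality~\cite{BLM}: the variance of a function of independent letters is at most half the sum of its mean squared changes when one letter is resampled. Changing one letter alters at most $L+1$ edges. It thus moves the vector $(N_v,M_v)_v$ by $O(L)$ in $\ell^1$ norm.

On the box $|x-m|,|y|\leq L^2\sqrt m$, the partial derivatives of $\Psi(x,y)-y^2/m$ are
$$\ln\left(1-\frac{y^2}{x^2}\right)=O(L^4/m)\qquad\text{and}\qquad\ln\frac{x+y}{x-y}-\frac{2y}m=O(L^4/m).$$
Therefore
\begin{equation}\label{eq:rest}
\Var_0\Big(G-\frac1m\sum_vM_v^2\Big)=O(nL^{10}/m^2)+o(1)=o(K).
\end{equation}

Next, $\sum_vM_v^2=n+2Z$, where $Z=\sum_{t=0}^{n-1}\xi_{t+1}M_{S_t}(t)$ is a martingale sum with conditional variance $\Lambda=\sum_{t=0}^{n-1}M_{S_t}(t)^2$. The state $S_t$ is independent of the variables $M_v(t-L)$, so $\E_0M_{S_t}(t-L)^2=(t-L)_+/K$. Each of the at most $L$ other terms of $M_{S_t}(t)$ has the second moment $1/K$. Hence $\E_0\Lambda\sim nm/2$.

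Compare two samples of $\mathcal H$ which differ by one letter. The state $S_t$ differs at no more than $L$ times, which changes $\Lambda$ by $O(L^5m)$. For the other times, note that the largest changes over $t$ of the $M_v(t)$ add up to $O(L)$ over $v$, and that each state occurs at most $2m$ times. These times change $\Lambda$ by $O(L\cdot m\cdot L^2\sqrt m)$, which is the larger bound. Thus $\Var_0\Lambda=O(nL^6m^3)=o(n^2m^2)$, and $2\Lambda/(nm)\to1$ in probability.

On $\mathcal H$, the increments of $Z$ are at most $L^2\sqrt m=o(\sqrt{nm})$, so Lindeberg's condition holds. These are the two hypotheses of the martingale central limit theorem~\cite[Corollary~3.1]{HH}, by which $Z/\sqrt{nm/2}$ is asymptotically standard normal. With~\eqref{eq:rest}, this proves~\eqref{eq:clt}.

Finally, couple $P_0$ with the chain $Q^\circ$ as in Section~\ref{sec:info}, and let $G^\circ$ be the statistic of the modified sample. The unit increments of $x\ln x$ on $\{0,\dots,2n\}$ are $O(L)$, so changing one letter of any sample changes $G$ by $O(L^2)$. The expected number of changed letters is $O(m)$. Hence
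$$\E|G-G^\circ|=O(L^2m)=o(\sqrt K).$$
So $(G^\circ-\E_0G)/\sqrt{2K}$ has the same continuous limit law as in~\eqref{eq:clt}, and the Kolmogorov distance between $G$ and $G^\circ$ tends to zero. As $\varphi$ is a nondecreasing function of $G$ with values in $[0,1]$, we get $\E_{Q^\circ}\varphi\leq\alpha+o(1)$. Proposition~\ref{pro:glue} concludes.
\end{proof}

\end{document}
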